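# A Single-Letter Formula for the Competitive Capacity of Finite Arbitrarily Varying Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The competitive ratio of a rateless code over an arbitrarily varying channel (AVC) compares its decoding time with that of a clairvoyant code that knows the state sequence. Langberg and Sabag asked for a single-letter expression for the optimal ratio without feedback. We obtain one for codes with feedback. For every finite AVC with random-code capacity $C_{\rm r}>0$, the optimal ratio is $C_{\rm r}/(C_{\rm r}+\Delta)$. Here $\Delta$ is the largest amount by which an average of the state capacities exceeds the capacity of the averaged channel. We also determine the optimal regret and the entire tradeoff between the two decoding times. The state sequence is fixed in advance. Our codes are deterministic, have vanishing average error, and use no state information.

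For a nonsymmetrizable AVC, one acknowledgment, sent before decoding, attains the optimal ratio. Two such signals suffice in general. The single acknowledgment can improve the ratio by an unbounded factor, even with two states and four inputs. For nonsymmetrizable AVCs without feedback, we give a single-letter lower bound that is tight up to a constant in the worst case.

## I. Introduction

In an arbitrarily varying channel (AVC), each channel use is governed by a member of a known family $\mathcal W=\{W_s\}_{s\in\mathcal S}$, and the sequence of states obeys no statistical law. The classical theory [3]–[5] finds the largest fixed rate that survives every sequence. A rateless code can do better on favorable sequences, because its decoder stops once it has heard enough.

Langberg and Sabag [1] proposed to judge such a code by its *competitive ratio*: the worst-case ratio of the decoding time of a clairvoyant code to that of the given code. They had given a single-letter expression for compound channels [2], and they set the same goal for AVCs. They showed that one input distribution is not enough, using a two-state example whose optimal ratio they placed between $11/24$ and $1/2$.

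Other work on rateless codes for AVCs aims at an empirical mutual information. Decoders with full or partial state information are treated in [6], [7], and additive channels with feedback in [8]. Eswaran, Sarwate, Sahai and Gastpar [9] use random pilots and zero-rate feedback to attain the mutual information of the time-averaged channel for a fixed input distribution.

The work closest to ours is that of Lomnitz and Feder [10]. With feedback and shared randomness, they learn the input distribution and attain the capacity of the time-averaged channel. They also show by example that the clairvoyant rate is out of reach. These results do not determine how close a code can come to the clairvoyant decoding time. Very limited feedback has also been studied for fixed-rate adversarial channels [11], and early acknowledgments have been proposed to hide processing delay [12].

In this work we determine the optimal competitive performance with feedback, for every finite AVC of positive random-code capacity. Little feedback turns out to be needed. A point-to-point rateless system already sends one signal back, to tell the transmitter to stop. Suppose that this signal is sent early, and that the transmitter responds by changing its input distribution and continuing for an agreed time. On a nonsymmetrizable AVC, this gives the same competitive ratio as feedback of every output. We also quantify how much is lost without it.

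Section II defines the model, Section III poses the question, and Section IV states the results. The proofs are in Sections V and VI and the appendices.

## II. Model and problem definition

The input, output and state alphabets $\mathcal X,\mathcal Y,\mathcal S$ are finite, and logarithms are binary. The message $M$ is uniform on $\{0,1\}^k$. The state sequence $\mathbf s\in\mathcal S^\infty$ is fixed in advance and is unknown to both terminals. At time $i$ the channel is $W_{s_i}$.

**• Codes.** A *feedback code* consists of encoding maps $X_i=E_i(M,Y^{i-1})$, a stopping time $\tau$ of the output sequence, and an estimate $\hat M$ computed from $Y^\tau$. All maps are deterministic, and $\tau=\infty$ counts as an error. We write
$$P_e=\sup_{\mathbf s}\Pr(\hat M\ne M\mid\mathbf s),\qquad \tau_k(\mathbf s)=\mathbb E[\tau\mid\mathbf s].$$

In a *$j$-pulse code*, the receiver sends pulses at stopping times $\sigma_1\le\dots\le\sigma_j$ of the output sequence. A pulse has no content other than its time. The input $X_i$ depends only on $M$ and on the times of the pulses sent before time $i$. The decoding time $\tau\ge\sigma_j$ is a function of the pulse times, so no further stop signal is needed.

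In a *code without feedback*, $X_i$ depends only on $M$. These are the codes of [1]. They are one-pulse codes with $\sigma_1=\tau$.

**• Competitive analysis.** Let $C_s$ be the capacity of $W_s$, and let $C_{\max}$ and $C_{\min}$ be the largest and smallest of these capacities. The clairvoyant decoding time is
$$\tau_k^*(\mathbf s)=\min\Big\{n:\sum_{i\le n}C_{s_i}\ge k\Big\}.$$
Up to one channel use, this is the expression by which [1, Theorem 2] evaluates the clairvoyant code. We take it as the definition, and we often abbreviate it to $\tau^*$. With $t_{\min}=1/C_{\max}$ and $t_{\max}=1/C_{\min}$, we have $kt_{\min}\le\tau^*\le kt_{\max}+1$.

Optimizing over sequences of feedback codes with $P_e\to0$, define
$$\mathbf{CR}_{\rm fb}=\sup\ \limsup_{k\to\infty}\ \inf_{\mathbf s}\frac{\tau_k^*(\mathbf s)}{\tau_k(\mathbf s)},\qquad
\mathbf{Regret}_{\rm fb}=\inf\ \liminf_{k\to\infty}\ \sup_{\mathbf s}\Big(\frac{k}{\tau_k^*(\mathbf s)}-\frac{k}{\tau_k(\mathbf s)}\Big).$$
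The corresponding ratio for codes without feedback is denoted by $\mathbf{CR}$.

More generally, a *guarantee* is a continuous nondecreasing function $f$ on $[t_{\min},\infty)$. It is *achievable* if some sequence of codes has $P_e\to0$ and
$$\tau_k(\mathbf s)\le k\,f\big(\tau_k^*(\mathbf s)/k\big)+o(k)\quad\text{uniformly in }\mathbf s .$$

**• Single-letter quantities.** For a distribution $q$ on $\mathcal S$, let $W_q=\sum_sq(s)W_s$ and
$$C(q)=\max_pI(p,W_q),\qquad \bar C(q)=\sum_sq(s)C_s,\qquad \Delta(q)=\bar C(q)-C(q).$$
The function $C(q)$ is convex, so $\Delta(q)$ is concave and nonnegative. Put
$$C_{\rm r}=\min_qC(q),\qquad \Delta=\max_q\Delta(q).$$
We assume throughout that $C_{\rm r}>0$. Note that $C_{\min}\ge C_{\rm r}$.

The AVC is *symmetrizable* if some kernel $U(s|x)$ satisfies
$$\sum_sU(s|x')W_s(y|x)=\sum_sU(s|x)W_s(y|x')\quad\text{for all }x,x',y.$$
We use two classical facts. At every rate below $C_{\rm r}$, there are block codes with shared randomness whose average error vanishes uniformly over state sequences [3]. If the AVC is nonsymmetrizable, there are deterministic block codes with the same property [5].

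## III. Main question

A competitive code has two tasks. Until time $\tau^*$, it should fall behind the clairvoyant code as slowly as possible. After time $\tau^*$, the states no longer affect the benchmark, so the code should maximize its worst-case rate. These tasks generally call for different input distributions, and neither terminal knows $\tau^*$. We ask what performance feedback allows, and how much feedback is needed to reach it.

The following informal argument indicates the answer. By the minimax theorem, some input distribution loses at most $\Delta$ bits per use against the clairvoyant code. Let $A_n$ be the information that the receiver has collected with this distribution by time $n$. The receiver can estimate $A_n$ from pilots. It sends its pulse at the first time $\sigma$ at which
$$A_\sigma+\Delta\sigma\ge k .$$
This rule requires no knowledge of the states, yet it ensures $\sigma\le\tau^*$. At most $\Delta\sigma$ bits are then missing, and a second input distribution delivers them at rate $C_{\rm r}$. The total time is $(1+\Delta/C_{\rm r})\sigma$. We show that this plan can be carried out and that no use of feedback gives a better ratio.

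## IV. Main Results

**Theorem 1.** For every finite AVC with $C_{\rm r}>0$,
$$\mathbf{CR}_{\rm fb}=\frac{C_{\rm r}}{C_{\rm r}+\Delta},\qquad
\mathbf{Regret}_{\rm fb}=\max_q\frac{\bar C(q)\,\Delta(q)}{C_{\rm r}+\Delta(q)} .$$
Each of these values is attained by two-pulse codes. If the AVC is nonsymmetrizable, each is attained by one-pulse codes.

Both formulas come from a single curve. For $t\ge t_{\min}$, let
$$\Gamma(t)=\min\{C(q):\bar C(q)\ge1/t\},\qquad F(t)=t+\frac{1-t\,\Gamma(t)}{C_{\rm r}} .\tag{1}$$

**Theorem 2.** For every finite AVC with $C_{\rm r}>0$, the function $F$ is a guarantee. A guarantee $f$ is achievable by feedback codes if and only if $f\ge F$.

Thus one sequence of feedback codes meets all achievable guarantees at once.

We next compare with the model of [1]. Let
$$\kappa=\frac{C_{\max}}{C_{\rm r}},\qquad \Psi=\min\Big\{\mathbf{CR}_{\rm fb},\ \big(\mathbf{CR}_{\rm fb}/\kappa\big)^{1/3}\Big\}.$$

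**Theorem 3.** Let $\mathcal W$ be a finite nonsymmetrizable AVC.

(a) We have $\Psi/4\le\mathbf{CR}\le\mathbf{CR}_{\rm fb}$. In particular, feedback improves the ratio by a factor of at most $4\kappa^{1/3}$.

(b) If one input distribution $p$ maximizes both $\min_qI(p,W_q)$ and $\min_q[I(p,W_q)-\bar C(q)]$, then $\mathbf{CR}=C_{\rm r}/(C_{\rm r}+\Delta)$.

The condition in (b) holds when one distribution achieves the capacity of every $W_q$. For instance, (b) determines $\mathbf{CR}$ for every finite family of binary symmetric channels with crossover probabilities below $1/2$.

To show that (a) is sharp, we use a version of the bilingual speaker channel of [13], [2], [1]. For $c_1,\dots,c_m\in(0,1]$, the family $\mathcal W(c_1,\dots,c_m)$ has states $1,\dots,m$. An input is a pair $(\ell,v)$ consisting of a *language* $\ell\in\{1,\dots,m\}$ and a bit $v$. In state $s$, the output is $(s,\perp)$ with probability $1-c_s$. Otherwise it is $(s,v)$ if $\ell=s$, and $(s,v')$ for a uniform bit $v'$ if $\ell\ne s$. Up to relabeling, the example of [1] is $\mathcal W(1,1/2)$.

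**Theorem 4.** These families are nonsymmetrizable. Let $0<c\le b\le1$.

(a) For $\mathcal W(1,c)$, we have $\mathbf{CR}_{\rm fb}=1/2$ and $\mathbf{CR}\le4c^{1/3}$.

(b) For $\mathcal W(1,b,c)$, we have $\kappa\in[\frac1c,\frac3c]$, $\ 1/\mathbf{CR}_{\rm fb}\in[\frac b{2c},\frac{4b}c]$, and $\mathbf{CR}\le10\Psi$.

(c) For $\mathcal W(1,1/2)$, we have $\mathbf{CR}\le13/27$.

By (a), one pulse can be worth an unbounded factor, although feedback does not raise the ordinary capacity of these channels. Every AVC with $C_{\rm r}>0$ satisfies $1\le1/\mathbf{CR}_{\rm fb}\le\kappa$, since $\Delta\le C_{\max}-C_{\rm r}$. Hence (b) shows that the lower bound in Theorem 3(a) is tight up to constants throughout the range of its two parameters. By (a) and (c), the upper bound $1/2$ of [1] is exactly the value with feedback, and it cannot be attained without feedback.

The direct parts of Theorems 1 and 2 rest on the following coding theorem, proved in Appendix A. For $\mu\ge0$, define
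$$\rho(\mu)=\max_q\,[\mu\bar C(q)-C(q)],\qquad L_\mu(t)=t+\frac{1-\mu+\rho(\mu)\,t}{C_{\rm r}} .\tag{2}$$
Since $\rho(\mu)\ge-C_{\rm r}$, each $L_\mu$ is nondecreasing. Note that $L_0(t)=1/C_{\rm r}$ and $L_1(t)=(1+\Delta/C_{\rm r})\,t$.

**Theorem 5.** Let $C_{\rm r}>0$, and let $\Lambda\subset[0,\infty)$ be finite and nonempty. Then $L=\min_{\mu\in\Lambda}L_\mu$ is achievable by feedback codes. If $|\Lambda|=1$, it is achievable by two-pulse codes, and by one-pulse codes when the AVC is nonsymmetrizable.

## V. Proof of Theorems 1 and 2

We use the minimax theorem [14] in the following form: $\min\sup=\sup\min$ for a continuous convex-concave function on a product of convex sets, provided that the minimizing variable ranges over a compact set.

### A. The curve $F$

By (1), for every $q$,
$$F(t)\ge t\Big(1+\frac{\Delta(q)}{C_{\rm r}}\Big)\quad\text{at }t=1/\bar C(q).\tag{3}$$
In particular, $F(t)\ge t$ on $[t_{\min},t_{\max}]$.

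**Lemma 1.** On $[t_{\min},\infty)$ we have $F=\inf_{\mu\ge0}L_\mu$, and $F$ is continuous and nondecreasing. For every $\delta>0$ there is a finite set $\Lambda$ with $\min_{\mu\in\Lambda}L_\mu\le F+\delta$.

*Proof.* The minimax theorem gives
$$t\,\Gamma(t)=\min_q\sup_{\mu\ge0}\big[tC(q)+\mu(1-t\bar C(q))\big]=\sup_{\mu\ge0}\,[\mu-t\rho(\mu)],$$
which is the first assertion. So $F$ is concave, nondecreasing and upper semicontinuous. Concavity gives continuity for $t>t_{\min}$, and the other two properties give it at $t_{\min}$.

The relatively open sets $\{t:L_\mu(t)<F(t)+\delta\}$ cover $[t_{\min},t_{\max}]$. Take a finite subcover and add $\mu=0$. This suffices because $F=1/C_{\rm r}=L_0$ on $[t_{\max},\infty)$. ∎

### B. The converse

We start with a stopping-time form of the Verdú–Han bound [15].

**Lemma 2.** Draw the states $S_i\sim q_i$ independently of each other and of $M$. Let $Q_i$ be a distribution on $\mathcal Y$ whose support contains that of $W_{q_i}(\cdot|x)$ for every $x$, and put
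$$\imath_n=\sum_{i\le n}\log\frac{W_{q_i}(Y_i|X_i)}{Q_i(Y_i)}.$$
Then every feedback code satisfies
$$\Pr\big(\tau=\infty\text{ or }\imath_\tau<k-\sqrt k\big)\le P_e+2^{-\sqrt k}.$$

*Proof.* Let $y^n$ be a string at which the decoder stops. The joint probability of $y^n$ and correct decoding is $2^{-k}\prod_iW_{q_i}(y_i|x_i)$, where $x^n$ is determined by $y^n$ and the decoded message. If the corresponding $\imath_n$ is below $k-\sqrt k$, this is at most $2^{-\sqrt k}\prod_iQ_i(y_i)$. The stopping strings form a prefix-free set, so the products $\prod_iQ_i(y_i)$ sum to at most one. Adding the probability of error proves the lemma. ∎

Fix $t\ge t_{\min}$, a number $\eta\in(0,F(t))$, and a sequence of feedback codes with $P_e\to0$. Put
$$n_1=\lceil kt+k^{2/3}\rceil,\qquad n_2=\lfloor k(F(t)-\eta)\rfloor.$$
For $i\le n_1$, let $q_i$ be a fixed minimizer in the definition of $\Gamma(t)$. For $i>n_1$, let $q_i$ be a fixed minimizer of $C(q)$. By Hoeffding's inequality, $\tau^*\le n_1$ with probability $1-o(1)$.

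Let $Q_i$ be the capacity-achieving output distribution of $W_{q_i}$. It satisfies $D(W_{q_i}(\cdot|x)\|Q_i)\le C(q_i)$ for all $x$ [16, Theorem 4.5.1]. The increments of $\imath_n$ are therefore bounded and have conditional means at most $C(q_i)$, whatever the encoder does. By (1), for all $n\le n_2$,
$$\sum_{i\le n}C(q_i)\le n_2C_{\rm r}+n_1\big(\Gamma(t)-C_{\rm r}\big)\le k-\eta C_{\rm r}k+o(k).$$
Azuma's inequality gives $\max_{n\le n_2}\imath_n<k-\sqrt k$ with probability $1-o(1)$. By Lemma 2, $\tau>n_2$ with probability $1-o(1)$.

Hence, for every large $k$, some state sequence $\mathbf s$ satisfies
$$\tau_k^*(\mathbf s)\le kt+o(k),\qquad \tau_k(\mathbf s)\ge k(F(t)-\eta)-o(k).$$
Since $\eta$ is arbitrary, every achievable guarantee has $f(t)\ge F(t)$. For the same reason,
$$\mathbf{CR}_{\rm fb}\le \frac t{F(t)},\qquad \mathbf{Regret}_{\rm fb}\ge\frac1t-\frac1{F(t)}.$$
Substituting (3) and optimizing over $q$ gives the converse parts of Theorem 1.

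### C. The direct parts

By Lemma 1 and Theorem 5, $F+\delta$ is achievable for every $\delta>0$. Letting $\delta$ tend to zero slowly with $k$ proves Theorem 2. Theorem 5 with $\Lambda=\{1\}$ gives the competitive ratio in Theorem 1.

It remains to treat the regret. Let $R$ be the maximum in Theorem 1. Since $L_\mu\ge F\ge t_{\min}>0$, Theorem 5 reduces the task to finding one $\mu$ such that
$$L_\mu(t)\le\frac1{1/t-R}\quad\text{whenever }1/t>R.\tag{4}$$
Indeed, the regret is trivially at most $R$ when $k/\tau^*\le R$.

If $R=0$, then $\Delta=0$ and $\mu=1$ works. Otherwise, let $q^*$ attain $R$ and put $z^*=\bar C(q^*)$, so that $z^*>R$. Define the convex function $\varphi(z)=RC_{\rm r}/(z-R)$ for $z>R$. By the definition of $R$, we have $\Delta(q)\le\varphi(\bar C(q))$ whenever $\bar C(q)>R$, with equality at $q^*$.

Apply this at the point $q^*+\epsilon(q-q^*)$, use the concavity of $\Delta(\cdot)$, and let $\epsilon\downarrow0$. With $\theta=-\varphi'(z^*)>0$, we obtain
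$$\Delta(q)\le\varphi(z^*)-\theta\,(\bar C(q)-z^*)\quad\text{for all }q.$$
That is, $\rho(1+\theta)\le\varphi(z^*)+\theta z^*$. A convex function lies above its tangents, so for $1/t>R$,
$$L_{1+\theta}(t)\le t\Big(1+\frac{\varphi(z^*)-\theta(1/t-z^*)}{C_{\rm r}}\Big)\le t\Big(1+\frac{\varphi(1/t)}{C_{\rm r}}\Big)=\frac1{1/t-R}.$$
This proves (4) and completes the proof of Theorem 1. ∎

## VI. Proof of Theorem 4

### A. The values with feedback

For a state distribution $q$, define
$$Q(s,0)=Q(s,1)=q(s)c_s/2,\qquad Q(s,\perp)=q(s)(1-c_s).$$
An input $x$ in language $\ell$ has $D(W_q(\cdot|x)\|Q)=q(\ell)c_\ell$, and a uniform bit in that language attains this mutual information. Therefore
$$C_s=c_s,\qquad C(q)=\max_sq(s)c_s,\qquad C_{\rm r}=\Big(\sum_s1/c_s\Big)^{-1}.$$

The output reveals the state, so a symmetrizing kernel $U(\cdot|x)$ would have to equal one distribution $q$ for all $x$. The rows of $W_q$ would then coincide, contradicting $C_{\rm r}>0$. So the families are nonsymmetrizable.

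For $\mathcal W(1,c)$, we have $\Delta=\max_q\min\{q(1),q(2)c\}=c/(1+c)=C_{\rm r}$. Thus $\mathbf{CR}_{\rm fb}=1/2$.

For $\mathcal W(1,b,c)$, we have $\kappa=1+1/b+1/c\in[1/c,3/c]$. Also $\Delta(q)\le q(2)b+q(3)c\le b$, while states 1 and 2 alone give $\Delta\ge b/(1+b)\ge b/2$. So $1/\mathbf{CR}_{\rm fb}=1+\Delta\kappa$ lies in the stated interval.

### B. The upper bound without feedback

Call a channel use a *hit* if the language equals the state and the output is not erased. Let $H_n$ be the number of hits in the first $n$ uses. With the above choice of $Q$ we have $\imath_n=H_n$. By Lemma 2, for independent (in particular, deterministic) states and codes with $P_e\to0$,
$$H_\tau\ge k-\sqrt k\quad\text{with probability }1-o(1).\tag{5}$$

We prove that $\mathcal W(1,b,c)$ satisfies
$$\mathbf{CR}\le4\,(c^2/b)^{1/3}.\tag{6}$$
The same proof applies to $\mathcal W(1,c)$, with $b=c$ and with state 2 also playing the role of state 3.

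Suppose that, along a subsequence of $k$, codes without feedback have $P_e\to0$ and $\tau_k(\mathbf s)\le\beta\tau_k^*(\mathbf s)$ for all $\mathbf s$. By Theorem 1, $\beta\ge1$. Divide time into blocks of length $k$. Let $a_j$ be the expected fraction of inputs in block $j$ whose language is not 1. Without feedback, $a_j$ does not depend on the states.

First take $\mathbf s=3^{(j-1)k}\,1^k\,3^\infty$, for which $\tau^*\le jk$. In expectation, state 1 yields at most $(1-a_j)k$ hits. State 3 yields at most $c\,\mathbb E\tau\le c\beta jk$ hits in expectation up to time $\tau$. By (5), for each fixed $j$,
$$a_j\le c\beta j+o(1).\tag{7}$$

Next take $\mathbf s=2^k\,1^{\lceil(1-b)k\rceil}\,3^\infty$, for which $\tau^*\le2k$. Let $J=\lceil4\beta\rceil$. By Markov's inequality, $\tau\le Jk$ with probability at least $1/2$. By (5), with probability at least $1/2-o(1)$, states 2 and 3 must then yield at least $bk-o(k)$ hits in the first $J$ blocks. The expected number of these hits is at most $k(ba_1+c\sum_{j\le J}a_j)$.

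Using (7) and $J(J+1)\le30\beta^2$, we obtain
$$b/2\le bc\beta+15c^2\beta^3 .$$
So either $1/\beta\le4c$ or $1/\beta\le(60c^2/b)^{1/3}$. Since $c\le(c^2/b)^{1/3}$, both cases give (6).

This proves part (a). For part (b), the estimates in Section VI-A give $c^2/b\le12\,\mathbf{CR}_{\rm fb}/\kappa$. As $4\cdot12^{1/3}<10$ and $\mathbf{CR}\le\mathbf{CR}_{\rm fb}$, we get $\mathbf{CR}\le10\Psi$. Part (c) is proved in Appendix C. ∎

The second sequence also shows that the target rate of [10] does not by itself give Theorem 1. Consider $\mathcal W(1,c)$ with $c<1$ and $k$ large. On this sequence, $n$ times the capacity of the channel averaged over the first $n$ uses stays below $k$ for all $n<k/c$. A decoder that waits for this quantity to reach $k$ has ratio at most $2c$, whereas the optimum is $1/2$.

## VII. Conclusions

With feedback, the competitive capacity of a finite AVC with $C_{\rm r}>0$ is determined by two convex programs, those for $C_{\rm r}$ and $\Delta$. On a nonsymmetrizable AVC, an optimal code carries its data with two input distributions and switches between them on one early acknowledgment. In the worst case, the gain from this acknowledgment is of order $\kappa^{1/3}$.

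We have not determined $\mathbf{CR}$ without feedback beyond the case of Theorem 3(b). We also leave open whether one pulse suffices for symmetrizable AVCs, and how much feedback is needed to achieve the whole curve $F$.

## Appendix A. Achievability (Proof of Theorem 5)

### A. Overview

We first let the terminals share a random *key*, independent of the message and the channel, and then we remove it. Several ingredients are borrowed. Additive decoding metrics for convex channel families are classical (see [17]). Random pilots are used as in [9]. For $|\Lambda|>1$ we choose the input distribution by exponential weighting, following [10]. The key is removed by Ahlswede's elimination technique [4].

Let $G$ be a nondecreasing Lipschitz function on $[0,\infty)$. A *keyed scheme for $G$* is a sequence of codes with a key that has two properties:

1. For some constant $K$, we have $\tau\le Kk$ for every key and every output sequence.
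2. The *failure* event $\{\hat M\ne M\}\cup\{\tau>kG(\tau^*/k)\}$ has probability $o(1)$, uniformly in $\mathbf s$.

For $\mu\ge0$, let $p_\mu$ be any maximizer of $\min_q[I(p,W_q)-\mu\bar C(q)]$. By the minimax theorem, the maximum equals $-\rho(\mu)$.

**Lemma 3.** For every $\mu\ge0$ and $\eta>0$ there is a function $d_\mu:\mathcal X\times\mathcal Y\to\mathbb R$ such that
$$\sum_xp_\mu(x)2^{d_\mu(x,y)}\le1\quad\text{for all }y,\tag{8}$$
$$g_\mu(s):=\sum_{x,y}p_\mu(x)W_s(y|x)d_\mu(x,y)\ge\mu C_s-\rho(\mu)-\eta\quad\text{for all }s.\tag{9}$$

*Proof.* The real functions satisfying (8) form a convex set $\mathcal D$. Given $q$, let $Q$ be the output distribution of $W_q$ under $p_\mu$. For $\epsilon\in(0,1)$, put
$$d(x,y)=\log\big[(1-\epsilon)W_q(y|x)/Q(y)+\epsilon\big]$$
if $Q(y)>0$, and $d(x,y)=0$ otherwise. Then $d\in\mathcal D$, and its mean under $p_\mu\times W_q$ is at least $I(p_\mu,W_q)+\log(1-\epsilon)$. Thus
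$$\min_q\sup_{d\in\mathcal D}\big[\mathbb E_{p_\mu\times W_q}d-\mu\bar C(q)\big]\ge-\rho(\mu).$$
The bracket is affine in each variable. Exchanging the minimum and the supremum proves the lemma. ∎

In particular, $g_0(s)\ge C_{\rm r}-\eta$ and $g_1(s)\ge C_s-\Delta-\eta$.

### B. A keyed scheme for $L+2\delta$

Fix $\delta>0$. Let $n_{\max}=\lceil k/C_{\rm r}\rceil$, which bounds $\tau^*$, and define the nondecreasing function
$$N(n)=\big\lceil\max\{n,\,kL(n/k)\}+\delta k\big\rceil .$$
Choose a constant $K$ with $N(n_{\max})\le Kk$ for all $k$. Apply Lemma 3 to each $\mu\in\Lambda\cup\{0\}$, with $\eta=C_{\rm r}\delta/(K+2)$.

The key consists of the following independent variables, for each time $i\le Kk$:

- a pilot flag $T_i\in\{0,1\}$, equal to 1 with probability $\nu=k^{-1/4}$;
- a pilot symbol $U_i$, uniform on $\mathcal X$;
- a variable $\xi_i$, uniform on $[0,1]$;
- a code symbol $X_{i,\mu}(m)\sim p_\mu$ for each message $m$ and each $\mu\in\Lambda\cup\{0\}$.

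**First phase.** For $\mu\in\Lambda$, define estimates and weights by
$$\hat g_{i,\mu}=\frac{T_i}{\nu}\,|\mathcal X|\,p_\mu(U_i)\,d_\mu(U_i,Y_i),\qquad
w_{i,\mu}\propto\exp\Big(k^{-3/4}\sum_{j<i}\hat g_{j,\mu}\Big),$$
where the weights sum to one over $\mu\in\Lambda$. At time $i$, both terminals use $\xi_i$ to draw $\mu_i\sim w_i$. The encoder sends $U_i$ if $T_i=1$, and $X_{i,\mu_i}(M)$ otherwise.

**The pulse.** The receiver keeps the estimate $\hat A_n=\sum_{i\le n}\sum_\mu w_{i,\mu}\hat g_{i,\mu}$. Let $\sigma$ be the first $n\in\{1,\dots,n_{\max}\}$ with
$$\hat A_n+(N(n)-n)(C_{\rm r}-\eta)\ge(1+\eta)k.\tag{10}$$
If there is no such $n$, let $\sigma=n_{\max}$.

**Second phase.** For $\sigma<i\le N(\sigma)$, the encoder sends $X_{i,0}(M)$.

**Decoding.** At time $\tau=N(\sigma)$, the decoder outputs a message that maximizes
$$Z(m)=\sum_{i\le\sigma}(1-T_i)\,d_{\mu_i}\big(X_{i,\mu_i}(m),Y_i\big)+\sum_{\sigma<i\le\tau}d_0\big(X_{i,0}(m),Y_i\big).$$

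If $|\Lambda|=1$, the weights are constant and the encoder needs no feedback other than $\sigma$. Also, the function $N$ does not depend on the key. So in this case the scheme uses one pulse.

**Analysis.** Fix $\mathbf s$. All estimates below are uniform in $\mathbf s$. Consider an auxiliary run in which the first phase continues until time $n_{\max}$. It agrees with the actual run up to time $\sigma$. In the auxiliary run, put
$$A_n=\sum_{i\le n}\sum_\mu w_{i,\mu}\,g_\mu(s_i),\qquad Z_n=\sum_{i\le n}(1-T_i)\,d_{\mu_i}\big(X_{i,\mu_i}(M),Y_i\big).$$
The weights $w_i$ are determined by the past, and the key variables of time $i$ are independent of the past. Hence
$$\sum_{i\le n}\big(\hat g_{i,\mu}-g_\mu(s_i)\big),\qquad \hat A_n-A_n,\qquad Z_n-(1-\nu)A_n$$
are martingales with increments $O(k^{1/4})$. By Azuma's inequality, with probability $1-o(1)$ they are all at most $k^{4/5}$ in absolute value for all $n\le n_{\max}$. Call this event $\mathcal E$. Since $A_n=O(k)$, on $\mathcal E$ we have
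$$Z_n=\hat A_n+o(k)\quad\text{for all }n\le n_{\max}.\tag{11}$$

Exponential weighting with step size $\gamma$ and gains in $[-B,B]$ trails the best of $|\Lambda|$ experts by at most $\gamma^{-1}\ln|\Lambda|+\gamma nB^2/2$ after $n$ rounds, for every sequence of gains [18, Theorem 2.2]. Here $\gamma=k^{-3/4}$ and $B=O(k^{1/4})$, so this loss is $O(k^{3/4})$. Using (9), the inequality $\sum_{i\le\tau^*}C_{s_i}\ge k$, and (2), we find that on $\mathcal E$,
$$\begin{aligned}
\hat A_{\tau^*}&\ge\max_{\mu\in\Lambda}\,[\mu k-\rho(\mu)\tau^*]-\eta\tau^*-o(k)\\
&=k-C_{\rm r}\big(kL(\tau^*/k)-\tau^*\big)-\eta\tau^*-o(k).
\end{aligned}$$
At $n=\tau^*$, the left side of (10) is therefore at least
$$k+C_{\rm r}\delta k-\eta N(\tau^*)-o(k)\ge(1+2\eta)k-o(k).$$
So for large $k$, on $\mathcal E$, we have $\sigma\le\tau^*$ and (10) holds at $n=\sigma$.

The function $L$ is nondecreasing, and $L(t)\ge F(t)\ge t$ on $[t_{\min},t_{\max}]$. Hence $\tau^*\le kL(\tau^*/k)+1$. It follows that on $\mathcal E$, for large $k$,
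$$\tau\le N(\tau^*)\le k\big(L(\tau^*/k)+2\delta\big).$$

It remains to bound the error probability. Given the history up to time $\sigma$, the second-phase terms of $Z(M)$ are independent and bounded, with means at least $C_{\rm r}-\eta$. By Hoeffding's inequality, (10) and (11), we have $Z(M)\ge(1+\eta/2)k$ with probability $1-o(1)$.

Now condition on $M$ and let $m\ne M$. The code symbols of $m$ are independent of the outputs, the pilots, the indices $\mu_i$ and the time $\sigma$. So (8) gives $\mathbb E\,2^{Z(m)}\le1$. By Markov's inequality and a union bound, some wrong message reaches the score $(1+\eta/2)k$ with probability at most $2^{-\eta k/2}$. We have thus constructed a keyed scheme for $L+2\delta$.

### C. Removing the key

**Lemma 4.** If $G$ has a keyed scheme, then $G$ is achievable by deterministic codes. Each code consists of a preamble of fixed length followed by a run of the keyed scheme. The preamble uses one pulse in general, and no feedback if the AVC is nonsymmetrizable.

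*Proof.* Let $h=\lceil2\log k\rceil$, and split $M=(M',M'')$, where $M'$ has $h$ bits. Consider the keyed code for $k-h$ bits. For each key, its failure probability depends only on the first $O(k)$ states.

Draw $2^h\ge k^2$ independent keys. For a fixed $\mathbf s$, their average failure probability exceeds its mean by $k^{-1/4}$ with probability at most $\exp(-2k^{3/2})$. A union bound over the $|\mathcal S|^{O(k)}$ state prefixes gives a list of $2^h$ keys whose average failure probability is $o(1)$, uniformly in $\mathbf s$.

Suppose that a preamble of fixed length $n_0=o(k)$ conveys $M'$ with error $o(1)$. After the preamble, the encoder sends $M''$ using the key indexed by $M'$, and the decoder uses the key indexed by its estimate of $M'$. If the decoder were given $M'$, the failure probability would be $o(1)$, because $M'$ and $M''$ are independent and uniform. The actual run differs from that one only when the preamble is decoded incorrectly. So its failure probability is also $o(1)$.

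The keyed code sees the shifted sequence $\mathbf s'=(s_{n_0+1},s_{n_0+2},\dots)$, and
$$\tau^*_{k-h}(\mathbf s')\le\tau_k^*(\mathbf s)+\lceil n_0C_{\max}/C_{\min}\rceil .$$
The total time never exceeds $n_0+Kk$, and $G$ is nondecreasing and Lipschitz. Hence $\tau_k(\mathbf s)\le kG(\tau_k^*(\mathbf s)/k)+o(k)$, as required.

We now construct the preamble. Let $n=\lceil\log^2k\rceil$, so that $h/n\to0$. If the AVC is nonsymmetrizable, a deterministic code of length $n$ from [5] suffices.

In general, take a code of length $n$ with shared randomness from [3], and a prime $P\in[n^2,2n^2]$. The sampling argument above gives $P$ deterministic codes, indexed by $\{0,\dots,P-1\}$, whose average error is $o(1)$ uniformly over state sequences. The terminals select one of these codes by a modular sum, an extractor of the kind used in [19].

The encoder first sends $P^3$ letters. Each letter is the image of a fresh group of $\lceil\log|\mathcal X|\rceil$ bits of $M''$ under a fixed surjection onto $\mathcal X$. For fixed $\mathbf s$, the resulting outputs are independent of each other and of $M'$. Every $C_s$ is positive, so each output takes two distinct values with probability at least $a$ each, where $a>0$ depends only on the AVC.

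For large $k$, identify $\mathcal Y$ with a subset of $\mathbb Z_P$, and let $V$ be the sum of these outputs modulo $P$. For every $u\not\equiv0\pmod P$ and each of these outputs $Y_j$,
$$\big|\mathbb E\,e^{2\pi\mathrm i\,uY_j/P}\big|\le1-2a\big(1-\cos(\pi/P)\big)\le1-a/P^2 .$$
So all nontrivial Fourier coefficients of $V$ have modulus at most $e^{-aP}$. By Fourier inversion, $\Pr(V=v)\le1/P+e^{-aP}\le2/P$ for every $v$ and all large $k$.

The receiver sends a pulse at time $P^3+1+V$. The encoder sends a fixed letter until time $P^3+P$, and then sends $M'$ with code number $V$. Since $V$ is independent of $M'$, the error probability is at most twice the average over the $P$ codes, which is $o(1)$. The length of the preamble is $n_0=P^3+P+n=o(k)$. ∎

Apply Lemma 4 to the keyed scheme constructed above, and let $\delta$ tend to zero slowly with $k$. This proves Theorem 5. ∎

## Appendix B. Proof of Theorem 3

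The bound $\mathbf{CR}\le\mathbf{CR}_{\rm fb}$ is immediate. By Lemma 4, to prove $\mathbf{CR}\ge1/\beta$ it suffices to give, for each $\delta>0$, a keyed scheme without feedback for $G(t)=\beta t+\delta$. Write $\beta_0=1/\mathbf{CR}_{\rm fb}=1+\Delta/C_{\rm r}$. We use the pairs $(p_0,d_0)$ and $(p_1,d_1)$ of Lemma 3, with $\eta$ sufficiently small.

**Part (a).** Let $\beta=4/\Psi$, so that $\beta\ge4\beta_0$ and $\beta^3\ge64\kappa\beta_0$. Put $u_0=\beta/(2\kappa)$ and define the nondecreasing function
$$\lambda(u)=\begin{cases}0,&u<u_0,\\ \min\{1,\beta u/4\},&u\ge u_0.\end{cases}$$
We claim that
$$\int_0^{\beta u}\lambda(v)\,dv\ge\lambda(u)+\beta_0u\quad\text{for all }u\ge1/\kappa.\tag{12}$$
Since $\beta u/2\ge u_0$, the integral is at least $(\beta u/2)\min\{1,\beta^2u/8\}$. There are two cases.

- If $u<u_0$, then $\lambda(u)=0$. Both $\beta/2$ and $\beta^3u/16$ are at least $\beta_0$, which gives (12).
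- If $u\ge u_0$, then $\beta^2u/8\ge\beta^3/(16\kappa)\ge1$. The integral is thus at least $\beta u/4+\beta u/4\ge\lambda(u)+\beta_0u$.

The key contains independent indices $\mu_i\in\{0,1\}$ with $\Pr(\mu_i=0)=\lambda(iC_{\rm r}/k)$. Given these, it contains independent symbols $X_i(m)\sim p_{\mu_i}$. The encoder sends $X_i(M)$. For $1\le n'\le n$, define
$$Z_{n',n}(m)=\sum_{i\le n':\,\mu_i=1}d_1(X_i(m),Y_i)+\sum_{i\le n:\,\mu_i=0}d_0(X_i(m),Y_i).$$
The decoder stops at the first $n$ for which $Z_{n',n}(m)\ge(1+\eta)k$ for some $m$ and some $n'\le n$, and it outputs such an $m$. In any case it stops by time $\bar n=\lceil\beta n_{\max}+\delta k\rceil$. By (8), a wrong message passes the test with probability at most $\bar n^22^{-\eta k}$.

For the true message, take $n'=\tau^*$ and $n=\lceil\beta\tau^*\rceil$. Put $u=C_{\rm r}\tau^*/k$, so that $u\ge1/\kappa$ and $\Delta\tau^*=(\beta_0-1)uk$. By (9), the monotonicity of $\lambda$, and (12),
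$$\mathbb E\,Z_{n',n}(M)\ge(1-\lambda(u))k-\Delta\tau^*+k\int_0^{\beta u}\lambda(v)\,dv-\eta\bar n\ \ge\ (1+1/\kappa)k-\eta\bar n .$$
For small $\eta$ this is at least $(1+2\eta)k$. The score is a sum of $O(k)$ independent bounded terms, so it passes the test with probability $1-o(1)$. This gives the required scheme.

**Part (b).** Take $\beta=\beta_0$ and $p_0=p_1=p$, and draw all code symbols from $p$. Use the same decoder with the score
$$Z_{n',n}(m)=\sum_{i\le n'}d_1(X_i(m),Y_i)+\sum_{n'<i\le n}d_0(X_i(m),Y_i).$$
Wrong messages are handled as before. At $n'=\tau^*$ and $n=\lfloor\beta_0\tau^*+\delta k\rfloor$, the score of the true message has mean at least
$$k-\Delta\tau^*+C_{\rm r}(n-\tau^*)-\eta\bar n\ \ge\ k+C_{\rm r}(\delta k-1)-\eta\bar n.$$
For small $\eta$ and large $k$ this is again at least $(1+2\eta)k$, and we conclude as in part (a). ∎

## Appendix C. Proof of $\mathbf{CR}\le13/27$

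Consider $\mathcal W(1,1/2)$. Suppose that, along a subsequence of $k$, codes without feedback have $P_e\to0$ and $\tau_k(\mathbf s)\le\beta\tau_k^*(\mathbf s)$ for all $\mathbf s$. Let $n_1=\lfloor4k/3\rfloor$ and $n_2=\lfloor5k/3\rfloor$. We use two laws with independent states. The table gives the probability of state 1 at time $i$.

| Law | $i\le n_1$ | $n_1<i\le n_2$ | $i>n_2$ |
|---|---|---|---|
| A | $1/2$ | $0$ | $1/3$ |
| B | $0$ | $1$ | $1/3$ |

Choose law A with probability $2/3$ and law B with probability $1/3$. The mean of $\tau^*$ is $4k/3+o(k)$ under A and $5k/3+o(k)$ under B. Under the mixture it is therefore $13k/9+o(k)$.

Under the mixture, state 1 has probability $1/3$ at every time. Without feedback the inputs are independent of the states, so each use is a hit with probability $1/3$, whichever language is sent. After time $n_2$, this also holds conditionally on the past. By (5), applied to each of the two laws,
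$$k-o(k)\le\mathbb E\,H_\tau\le\mathbb E\,H_{\max\{\tau,n_2\}}=\tfrac13\,\mathbb E\max\{\tau,n_2\}.\tag{13}$$

Under A, each of the first $n_2$ uses is a hit with conditional probability at most $1/2$. So $H_{n_2}\le5k/6+o(k)$ with probability $1-o(1)$. Under B, we have $H_{n_1}\le2k/3+o(k)$ with probability $1-o(1)$, and each later use adds at most one hit. In both cases, (5) implies $\tau\ge n_2-o(k)$ with probability $1-o(1)$.

Hence $\mathbb E\max\{\tau,n_2\}=\mathbb E\tau+o(k)$, and (13) gives $\mathbb E\tau\ge3k-o(k)$. Since $\mathbb E\tau\le\beta\,\mathbb E\tau^*$, we conclude that $3\le13\beta/9$. That is, $\mathbf{CR}\le13/27$. ∎
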